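# The Barycentric Game: Sufficiency, Number of Channels and Learning from a Single Path

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Recurrent Barycenter Encoder forecasts a time series by playing a game. One player summarizes the past and chooses $k$ pairs of test functions. The other transports the next observation to a variable in which these tests detect no dependence on the past. The existing theory describes exact solutions of this game. We prove that its value controls the error of approximate solutions, for every square-integrable law in $\mathbb R^d$. A summary that comes within $\delta$ of the optimal value determines the predictive distribution up to a mean 1-Wasserstein error of $\sqrt{\pi d\delta/2}$. The constant $\pi/2$ is optimal, and for scalar data the optimal bound is $\sqrt{4\delta/3}$. A bound of the same order holds for the inverse transport map built from arbitrary test functions.

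We then show that the worst duality gap with $k$ channels, for data in the unit ball, is $k^{-2/d}$ up to absolute constants, and that monomials attain this rate. Finally, we prove that the sampler trained on one path is consistent for every square-integrable stationary ergodic process with conditional densities. For regular densities it satisfies an oracle inequality whose estimation term is parametric. Neither result needs a mixing assumption.

# 1. INTRODUCTION

## 1.1 Background

To forecast a time series is to describe the law of its next value given its past. The barycentric method [15, 19] approaches a conditional law indirectly. It moves the data, at the least possible cost, to a variable independent of the covariates. New conditional samples are then obtained by resampling that variable and moving it back.

Almarza [1] adapts the method to stationary processes. A recurrence $h_t=G(x_{t-1},h_{t-1})$ supplies the covariate and is chosen to make the transport as expensive as possible. Independence is enforced by $k$ pairs of adversarial test functions, called channels. The resulting sampler is the Recurrent Barycenter Encoder (RBE). It is shown in [1] that an exact solution of the game yields iid innovations. For scalar data, a rank condition on the conditional quantiles characterizes when $k$ channels attain the value of the game.

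A trained RBE is never an exact solution. Its encoder loses information, it has too few channels whenever the rank is infinite, and it sees one finite path. The effect of these three errors is left open in [1]. That work expects many channels to give near independence (§3.3). It also expects a consistency theory to require some form of uniform ergodicity, and notes that such a theory is largely missing for the barycentric method in general (§3.2).

The common difficulty is that the objective is a transport cost between the data and a residual. It does not compare the forecast with the truth. Our aim is to bound the forecast error by the shortfall in this objective, and then to bound the shortfall.

## 1.2 The game and its relaxations

Let $X$ be a square-integrable random vector in $\mathbb R^d$. The underlying probability space is standard and is extended whenever we randomize. For a $\sigma$-algebra $\mathcal A$, write $P_{\mathcal A}$ for the conditional law of $X$, and set

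$$V(\mathcal A)=\min_{Y\perp\!\!\!\perp\mathcal A}\mathbb E|X-Y|^2=\min_\mu\mathbb E\,W_2^2(P_{\mathcal A},\mu).\tag{1}$$

The minima exist [14, 19]. We write $Y^*$ for a minimizer and $\mu^*$ for its law, a barycenter. Minimality gives $\mathbb E[X\mid Y^*]=Y^*$. We abbreviate $V(\mathcal A)$ to $V$.

For a stationary process we take $X=x_t$ and $\mathcal A=\sigma(x_{<t})$, and write $P_t$ for $P_{\mathcal A}$. If $P_t$ is absolutely continuous, then $y_t^*=\tau_t(x_t)$, where $\tau_t$ is the Brenier map from $P_t$ to $\mu^*$. Each $y_t^*$ is independent of the past, and the sequence is iid [1, Lemma 13].

A *potential with $k$ channels* is a random function

$$w(y)=\sum_{i=1}^k\psi_i\varphi_i(y),$$

where the $\psi_i$ are integrable, centered and $\mathcal A$-measurable, and the $\varphi_i$ are continuous. In the RBE, the $\psi_i$ are readouts of $h_t$. Define

$$\ell_w(x)=\inf_y\{|x-y|^2+w(y)\},\qquad L(w)=\mathbb E\,\ell_w(X),\qquad V_k=\sup_wL(w).\tag{2}$$

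This is the supinf problem of [1, §3.3], with the infimum taken pointwise. Conditioning on $Y^*$ shows that $L(w)\le V$. The test functions in [1] must also be differentiable and satisfy an integrability condition. This changes none of our results, since those we construct are bounded and Lipschitz and can be smoothed.

When $L(w)>-\infty$, the function $\frac12(|y|^2+w(y))$ has an affine minorant, so its convex envelope is finite. The *inverse map* $S_w$ is any measurable selection from the subdifferential of this envelope. If $y\mapsto y+\frac12\nabla w(y)$ is monotone, then $S_w$ is that map, which is the one used in [1, §3.4].

## 1.3 Outline

Chapter 2 converts value into predictive accuracy, first for the encoder (Theorem 1) and then for the inverse map (Theorem 2). Chapter 3 studies the solver. It gives a quantitative rank criterion (Theorem 4), the optimal duality gap (Theorem 5), and the guarantees for a single path (Theorem 6). Chapter 4 discusses limitations and earlier work. The longer proofs are in Appendix A.

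# 2. FROM THE VALUE OF THE GAME TO PREDICTIVE ERROR

## 2.1 A motivating example

We first have to find the metric in which a bound can hold. Let $z$ be uniform on $[0,1]$, and let $X$ be Bernoulli with parameter $z$. Take $\mathcal A=\sigma(z)$, and let $\mathcal H$ record which of $n$ equal intervals contains $z$.

In dimension one, the quantile function of the barycenter is the mean of the conditional quantile functions. For $\mathcal A$ this mean is $u$. For $\mathcal H$ it is $u$ rounded to the nearest multiple of $1/n$. Since $V=\operatorname{Var}X-\operatorname{Var}Y^*$, we find

$$V(\mathcal A)-V(\mathcal H)=\frac1{6n^2},\qquad \mathbb E\,W_1(P_{\mathcal A},P_{\mathcal H})=\mathbb E\,W_2^2(P_{\mathcal A},P_{\mathcal H})=\frac1{4n}.$$

Thus no multiple of the lost value bounds the squared $W_2$ error, although the game is defined through $W_2$. The example leaves room for a bound on the squared $W_1$ error.

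## 2.2 Nearly optimal encoders are nearly sufficient

The following result does for the barycentric cost what Pinsker's inequality does for mutual information.

**Theorem 1.** For every square-integrable $X$ in $\mathbb R^d$ and all $\mathcal H\subseteq\mathcal A$,

$$\big(\mathbb E\,W_1(P_{\mathcal A},P_{\mathcal H})\big)^2\le c_d\,\big(V(\mathcal A)-V(\mathcal H)\big).\tag{3}$$

The best constants satisfy

$$c_1=\frac43,\qquad \frac\pi2(d-1)\le c_d\le\frac\pi2d.$$

If the laws on the left are replaced by their projections on a fixed unit vector, then (3) holds with constant $4/3$ in every dimension.

*Proof.* Let $Y^*$ be optimal for $\mathcal A$, and put $\mathcal B=\mathcal H\vee\sigma(Y^*)$. Draw $X'$ from $P_{\mathcal B}$ using independent randomness. Write $P_{\mathcal B}=\kappa(\omega,Y^*)$, where $\kappa$ is $\mathcal H$-measurable in $\omega$. Since $Y^*$ is independent of $\mathcal A$, the law of $X'$ given $\mathcal A$ is $\int\kappa(\omega,y)\mu^*(dy)=P_{\mathcal H}$. Hence

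$$\mathbb E\,W_1(P_{\mathcal A},P_{\mathcal H})\le\mathbb E|X-X'|.\tag{4}$$

We use the randomness left in $X$ given $\mathcal B$ to improve on $Y^*$. Fix a centered law $\gamma$. Let $Z$ have conditional law $\gamma$ given $\mathcal B$, coupled optimally with $X$. Then $Z$ is independent of $\mathcal B$, so $(Y^*,Z)$ is independent of $\mathcal H$. For every real $s$,

$$V(\mathcal H)\le\mathbb E|X-Y^*-sZ|^2=V(\mathcal A)-2s\,\mathbb E[X\cdot Z]+s^2\,\mathbb E|Z|^2.$$

Optimizing $s$ gives

$$V(\mathcal A)-V(\mathcal H)\ge\frac{(\mathbb E[X\cdot Z])^2}{\mathbb E|Z|^2}.\tag{5}$$

Take $\gamma$ standard Gaussian and condition on $\mathcal B$. By Brenier's theorem, $X=\nabla f(Z)$ with $f$ convex. Suppose first that $f$ is smooth with square-integrable Hessian, and use the Maurey–Pisier rotation argument [18]. If $Z'$ is an independent copy of $Z$, the position and velocity of $Z\sin\alpha+Z'\cos\alpha$ are independent standard Gaussians. Integrating over $0\le\alpha\le\pi/2$ gives

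$$\mathbb E|\nabla f(Z)-\nabla f(Z')|\le\frac\pi2\mathbb E|\nabla^2f(Z)Z'|\le\sqrt{\frac\pi2}\,\mathbb E\operatorname{tr}\nabla^2f(Z)=\sqrt{\frac\pi2}\,\mathbb E[Z\cdot\nabla f(Z)].$$

The second inequality is the triangle inequality in an eigenbasis of the positive semidefinite Hessian. For general $f$, apply the Ornstein–Uhlenbeck semigroup, which preserves convexity, and use convergence of the gradients in $L^2(\gamma)$. Thus $\mathbb E|X-X'|\le\sqrt{\pi/2}\,\mathbb E[X\cdot Z]$. With (4) and (5), this gives $c_d\le\pi d/2$.

For a unit vector $\theta$, take $\gamma$ uniform on the segment from $-\theta/2$ to $\theta/2$. Let $Q$ be the quantile function of $\theta\cdot X$ given $\mathcal B$. Then

$$\mathbb E[X\cdot Z]=\mathbb E\int_0^1(u-\tfrac12)Q(u)\,du=\tfrac14\mathbb E|\theta\cdot(X-X')|,\qquad\mathbb E|Z|^2=\tfrac1{12}.$$

This proves the assertion about projections, and $c_1\le4/3$.

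For the lower bounds take $\mathcal A=\sigma(X)$. If $X$ is uniform on $[0,1]$ and $\mathcal H$ is trivial, the mean distance is $1/3$ and the lost value is $1/12$. Hence $c_1=4/3$.

Now let $X$ be uniform on the unit sphere, and let $\mathcal H$ record the unordered pair $\{X,-X\}$. The mean distance and $V(\mathcal A)$ both equal $1$. Put $m=\mathbb E|X_1|$. If $Y$ is independent of $\mathcal H$, then $\mathbb E[X\cdot Y]\le\mathbb E|X\cdot Y|=m\,\mathbb E|Y|$. Therefore $V(\mathcal H)\ge1-m^2$. For a standard Gaussian $Z$ we obtain

$$c_d\ge m^{-2}=\frac\pi2(\mathbb E|Z|)^2\ge\frac\pi2(d-1),$$

because $\operatorname{Var}|Z|\le1$. ∎

With $\mathcal H=\sigma(h_t)$, the difference on the right of (3) is the amount by which the encoder falls short in the game of [1]. The constants cannot be improved by assuming conditional densities. Indeed, both sides of (3) vary continuously when a small independent Gaussian vector is added to $X$.

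## 2.3 The inverse map

The solver returns a potential, which need not be smooth or close to an optimal potential in any useful norm. What we know is that it is centered. The function $|y|^2+w(y)$ therefore has mean exactly $|y|^2$, and this turns out to be enough regularity.

**Theorem 2.** Let $w$ be a potential with $L(w)>-\infty$. For every probability measure $\mu$ with finite first moment,

$$\mathbb E\,W_1\big((S_w)_\#\mu,P_{\mathcal A}\big)\le\sqrt{2\pi d}\,\Big(\sqrt{V-L(w)}+W_1(\mu,\mu^*)\Big).\tag{6}$$

More generally, let $Y\in L^2$ be independent of $\mathcal A$, and let $Y'$ be obtained from $Y$ by independent randomization. There is $g\ge0$ with $\mathbb E\,g(Y)^2=\mathbb E|X-Y|^2-L(w)$ such that

$$\mathbb E\big[\,|S_w(Y')-X|\;\big|\;Y,Y'\big]\le\sqrt{2\pi d}\,\big(g(Y)+|Y-Y'|\big).\tag{7}$$

*Proof.* Consider the slack

$$\beta(a)=|X-a|^2+w(a)-\ell_w(X)\ge0.\tag{8}$$

Condition throughout on $Y=y$ and $Y'=y'$. The potential remains centered, so

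$$D_y(a):=\mathbb E[\beta(a)\mid Y=y]=|a-m_y|^2+c_y,$$

where $m_y=\mathbb E[X\mid Y=y]$ and $c_y=D_y(m_y)\ge0$. In particular, $\sqrt{D_y}$ is 1-Lipschitz.

The convex envelope $\bar\beta$ of $\beta$ satisfies $0\le\bar\beta\le\beta$, and $2(S_w(y')-X)$ is a subgradient of it at $y'$. For every $a$, therefore,

$$2\big((S_w(y')-X)\cdot a\big)_+\le\beta(y'+a).$$

Take the conditional expectation, and then average over $a\sim N(0,r^2I)$. This gives

$$\frac{2r}{\sqrt{2\pi}}\,\mathbb E\big[\,|S_w(y')-X|\;\big|\;Y=y\big]\le D_y(y')+dr^2.$$

Optimizing $r$ bounds the expectation by $\sqrt{2\pi dD_y(y')}$. Thus (7) holds with $g(y)=\sqrt{D_y(y)}$. For (6), take $Y=Y^*$ and couple it optimally with $Y'\sim\mu$. ∎

The constant in (6) is asymptotically within a factor of two of the best one. In the sphere example every $\mathcal H$-measurable forecast has mean error at least $1$, and Theorem 5 below supplies $\mathcal H$-measurable potentials whose values approach $V(\mathcal H)$.

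Since (7) compares the sampler with the observation itself, it also applies to path simulation. Write $S_h$ for the inverse map in state $h$, and $\varepsilon$ for the right side of (6).

**Corollary 3.** Let $(x_t)$ be stationary with conditional densities. Suppose that

$$|G(x,h)-G(x',h')|\le a|x-x'|+b|h-h'|,\qquad\int|S_h-S_{h'}|\,d\mu\le\Lambda|h-h'|,$$

where $b+a\Lambda<1$. The path $(x_t')$ simulated from $h_1'=h_1$ with iid noise of law $\mu$ can be coupled with the true path so that

$$\sup_{t\ge1}\mathbb E|x_t-x_t'|\le\frac{\varepsilon}{1-b-a\Lambda}.$$

*Proof.* Obtain the noise by randomizing each $y_t^*$ as above, and put $e_t=\mathbb E|h_t-h_t'|$. The noise at time $t$ is independent of $(h_t,h_t')$. Hence $\mathbb E|x_t-x_t'|\le\varepsilon+\Lambda e_t$ and $e_{t+1}\le a\varepsilon+(b+a\Lambda)e_t$. Sum the geometric series. ∎

# 3. THE MAXMIN SOLVER

## 3.1 Duality and rank

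Theorem 22 of [1] shows, for scalar data, that the displacement $X-Y^*$ has rank at most $k$ if $V_k=V$ and the supremum is attained. The slack (8) gives a quantitative statement that does not need attainment.

**Theorem 4.** For every unit vector $\theta$,

$$\inf\ \mathbb E\Big|\theta\cdot(X-Y^*)-\sum_{i=1}^k\psi_if_i(Y^*)\Big|\le\sqrt{V-V_k},$$

where the infimum is over $\mathcal A$-measurable $\psi_i$ and measurable $f_i$.

*Proof.* Let $w$ be a potential with $L(w)>-\infty$, and put $\beta_\pm=\beta(Y^*\pm r\theta)$. Conditioning on $Y^*$ gives $\mathbb E[\beta_++\beta_-]=2(V-L(w))+2r^2$. Moreover,

$$\frac{\beta_--\beta_+}{4r}=\theta\cdot(X-Y^*)-\sum_i\psi_i\,\frac{\varphi_i(Y^*+r\theta)-\varphi_i(Y^*-r\theta)}{4r}.$$

Use $|\beta_--\beta_+|\le\beta_-+\beta_+$, and optimize first $r$ and then $w$. ∎

An $L^1$ limit of kernels of rank at most $k$ has rank at most $k$, because minors of order $k+1$ pass to almost everywhere limits. In particular, the gap $V-V_1$ is strictly positive for the rank two AR–GARCH process of [1, §3.3].

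## 3.2 How many channels are needed

Let $B$ be the closed unit ball and $\Pi$ the projection onto it.

**Theorem 5.** There are absolute constants $c,C>0$ such that the following hold for all $k,d\ge1$.

(a) If $X\in B$, then $V-V_k\le Ck^{-2/d}$ for every $\mathcal A$. It suffices to use bounded $\psi_i$ and to take the $\varphi_i$ to be monomials in $\Pi y$.

(b) There is a stationary Markov chain in $B$, with absolutely continuous transition laws, for which $V-V_k\ge ck^{-2/d}$.

(c) For every square-integrable $X$, $V_k\to V$. It suffices to use bounded $\psi_i$ and monomials in the projections of $y$ onto large balls.

*Proof.* See Appendix A.1. ∎

For bounded scalar series, $k$ monomial channels thus leave a gap of order at most $k^{-2}$, however complicated the dependence on the past. Learned test functions cannot improve this order in the worst case.

The reason for the exponent is as follows. If the low moments of $Y$ do not depend on the past, a small random perturbation of $Y$ is exactly independent of the past. We can choose the perturbation to have conditional mean zero, so that its cost is quadratic in its size.

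## 3.3 Training on a single path

Let $(x_t)$ be stationary and square-integrable, with $P_t$ almost surely absolutely continuous. An *architecture* is a set of triples $(G,\psi,\varphi)$, where $\psi$ is bounded and $\varphi$ is bounded and continuous. As in [1], each $G$ comes with a stationary state $h_t$ that is measurable with respect to $x_{<t}$.

Let $\mathcal W$ be the set of sequences

$$w_t(y)=(\psi(h_t)-c)\cdot\varphi(y),$$

where $c$ ranges over the closed convex hull of the range of $\psi$. Let $K\ge1$ bound all the $|w_t|$. Let $N\ge2$ bound the size of a $1/T$-net in $\mathcal W$, for the supremum norm over $t$, $y$ and paths. For each triple, write $w^\circ$ for the element with $c=\mathbb E\psi(h_t)$, and put $\bar w^\circ=T^{-1}\sum_{t\le T}w_t^\circ$.

The solver centers $\psi$ by its sample mean and maximizes

$$\frac1T\sum_{t=1}^T\ell_{w_t}(x_t)\tag{9}$$

over the architecture. We assume that it returns, measurably, a potential $\widehat w$ within $1/T$ of the supremum. Let $\widehat y_t$ be the inner minimizers and $\widehat\mu$ their empirical law. The RBE forecast is $\widehat P_t=(S_{\widehat w_t})_\#\widehat\mu$.

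Write $\widetilde W$ for the transport distance with cost $|x-y|\wedge1$. We measure the errors of the forecasts and of the innovations together:

$$\mathcal E_T=\mathbb E\,\frac1T\sum_{t=1}^T\Big[\widetilde W(\widehat P_t,P_t)+|\widehat y_t-y_t^*|\wedge1\Big].$$

Call the process *regular* if, for some constant $M\ge1$, the density $p_t$ of $P_t$ almost surely satisfies (R1), or almost surely satisfies (R2):

* **(R1)** $p_t$ is supported on a convex subset of $MB$, and $1/M\le p_t\le M$ on that subset.
* **(R2)** $d=1$ and $1/M\le(-\log p_t)''\le M$.

Condition (R2) includes the Gaussian AR and Kalman models. Let $\mu_T^*$ be the empirical law of $y_1^*,\dots,y_T^*$, and let $\|g\|_*$ be the Lipschitz constant of $g$ for the metric $|x-y|\wedge1$.

**Theorem 6.** (a) Suppose that the process is ergodic, that the architectures increase with $T$, and that

$$K^2\log N=o(T),\qquad\sup L(w^\circ)\to V.$$

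Then $\mathcal E_T\to0$. One sequence of architectures satisfies these conditions for all such processes in $\mathbb R^d$.

(b) If the process is regular, then for every architecture and every $T$,

$$\mathcal E_T\le C\inf_{w^\circ}\Big(V-L(w^\circ)+\mathbb E\|\bar w^\circ\|_*^2+\frac{K\log N}{T}\Big)^{1/2}+C\,\mathbb E\,\widetilde W(\mu_T^*,\mu^*),\tag{10}$$

where $C$ depends only on $d$ and $M$.

*Proof.* See Appendices A.2 and A.3. ∎

The first term in (10) is the approximation error of the encoder and the channels. The second concerns the sample mean of a single comparison readout. It is $O(1/T)$ if that readout has summable autocovariances and its $\varphi$ is Lipschitz. No ergodic theorem uniform over the architecture is involved.

If $w$ is a Lipschitz function of $p$ bounded parameters, the third term is $O(p\log T/T)$. The last term is the error of an iid empirical measure. By [10] it is $O(T^{-1/2})$ for $d=1$, $O(T^{-1/2}\log T)$ for $d=2$, and $O(T^{-1/d})$ for $d\ge3$. When such an architecture contains an exact solution, forecasting therefore costs only $O(\sqrt{p\log T/T})$ beyond the error of resampling independent data.

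# 4. CONCLUSION, OPEN QUESTIONS AND RELATION TO EARLIER WORK

The objective of the RBE controls its forecasts. A loss of $\delta$ in value costs at most a multiple of $\sqrt{d\delta}$ in $W_1$. The worst loss caused by $k$ channels is of order $k^{-2/d}$, and the loss caused by a finite sample can be bounded by martingale arguments.

Some questions remain. Theorem 6 assumes that (9) is nearly maximized, and we have not shown that gradient ascent achieves this. It compares forecasts with the true conditional laws along the training path. On a new path, (6) applies to the fitted potential once it is centered at its population mean, but we have not bounded its population gap. Corollary 3 needs a contractive simulator.

The population barycenter problem is treated in [2, 14]. Its use for conditional sampling and factor discovery is developed in [15, 19], and with adaptive features in [21]. Vector quantile regression [5] also relaxes independence to moment conditions, but fixes the law of the residual. Conditional transport is applied to sufficient dimension reduction in [20].

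The closest results to Theorem 2 bound the error of a map by a duality gap. They are known for barycenters of finitely many measures [12, 13] and for a single transport problem [8, 11], under smoothness or strong convexity assumptions on the potentials. The stability theory of [6, 7] instead assumes regular marginals. Theorems 1, 2 and 4 need neither kind of assumption. We know of no earlier form of (3), or of the two-sided bound in Theorem 5.

Several tools are borrowed. The rotation argument in Theorem 1 is due to Maurey and Pisier [18]. Rounding with mean zero error is the idea of dual quantization [17]. The polynomial kernel in Appendix A.1 goes back to Newman and Shapiro [16]; see also [9]. Lemma 7 is in the spirit of stability estimates for gradients of convex functions, such as [3]. Lemma 8 adapts the log-concavity method behind the variance inequality of Delalande and Mérigot [7].

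# APPENDIX A. DEFERRED PROOFS

## A.1 Proof of Theorem 5

*Part (a).* Let $n$ be the largest integer with $\binom{n+d}{d}\le k+1$. We use the nonconstant monomials of degree at most $n$ in $\Pi y$. By maximality,

$$k\le\binom{n+1+d}{d}\le\Big(\frac{e(n+1+d)}{d}\Big)^d.\tag{11}$$

If $n\le16d$, then $k^{-2/d}$ is bounded below by an absolute constant, and the bound $V-V_k\le1$ suffices. Assume $n>16d$.

We construct a random perturbation of each $y\in B$. Lift $y$ to $\tilde y=(y,\sqrt{1-|y|^2})$ on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Let $\nu$ be the law of one coordinate of a uniform point on this sphere. Take a polynomial $q$ of degree at most $n/2$ with $\int q^2d\nu=1$. Draw $\zeta\in\mathbb S^d$ with density $q(\tilde y\cdot\zeta)^2$ relative to the uniform law.

By symmetry, $\mathbb E\zeta=\lambda\tilde y$, where $\lambda=\int tq(t)^2\nu(dt)$. We will have $\lambda>0$. Put $\xi=\lambda^{-1}(\zeta_1,\dots,\zeta_d)$. Then

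$$\mathbb E\xi=y,\qquad\mathbb E|\xi-y|^2\le\lambda^{-2}-1.\tag{12}$$

For bounded $f$, the expectation $\mathbb Ef(\xi)$ is a polynomial in $y$ of degree at most $n$. Indeed, in the expansion of $q(\tilde y\cdot\zeta)^2$, odd powers of $\zeta_{d+1}$ integrate to zero.

The orthonormal (Gegenbauer) polynomials of $\nu$ satisfy $tp_j=a_{j+1}p_{j+1}+a_jp_{j-1}$, where

$$4a_j^2=1-\frac{(d-1)(d-3)}{(2j+d-1)(2j+d-3)},\qquad j\ge2.$$

Put $m=\lfloor n/4\rfloor\ge4d$. Then $2a_j\ge1-d^2/m^2$ for $j\ge m$. Choosing $q$ proportional to $\sum_{i=0}^m\sin\frac{(i+1)\pi}{m+2}\,p_{m+i}$ gives

$$\lambda\ge\Big(1-\frac{d^2}{m^2}\Big)\cos\frac\pi{m+2}.$$

Hence $\lambda^{-2}-1\le Cd^2/n^2$, which is at most $C'k^{-2/d}$ by (11).

Suppose now that $\mathcal A$ is finite. Since $X\in B$, the inner minimization can be restricted to $B$. The joint laws of $X$, the atom of $\mathcal A$ and a variable $Y\in B$ form a compact convex set. The payoff is continuous and affine in this law and in $\psi$. The minimax theorem gives

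$$\sup_\psi L(\psi\cdot\varphi)=\min\big\{\mathbb E|X-Y|^2:\ Y\in B,\ \mathbb E[\varphi(Y)\mid\mathcal A]\text{ is constant}\big\}.$$

Perturb a minimizer $Y$ to $\xi$ as above. Its conditional moments up to degree $n$ are constant, so $\xi$ is independent of $\mathcal A$. By (12),

$$V\le\mathbb E|X-\xi|^2\le\mathbb E|X-Y|^2+\lambda^{-2}-1.$$

For general $\mathcal A$, partition the compact space of laws on $B$ into finitely many sets of $W_2$-diameter at most $\varepsilon$. Let $\mathcal A'$ record which set contains $P_{\mathcal A}$. Convexity of $W_2^2$ gives $W_2(P_{\mathcal A},P_{\mathcal A'})\le\varepsilon$, so $\sqrt{V(\mathcal A')}\ge\sqrt{V(\mathcal A)}-\varepsilon$. Let $\varepsilon\to0$.

*Part (c).* For $0<s<1$,

$$|x'-y|^2\ge(1-s)\big(|x-y|^2-s^{-1}|x-x'|^2\big).$$

If $w$ has value $L$ for $X$, then $(1-s)w$ has value at least $(1-s)(L-s^{-1}\mathbb E|X-X'|^2)$ for $X'$. Optimizing $s$ shows that $\sqrt{V_k}$ is 1-Lipschitz in $X\in L^2$. So is $\sqrt V$. Project $X$ onto a large ball and apply (a) after rescaling.

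*Part (b).* Put $m=40k$ and $r=m^{-1/d}/12$. By comparing volumes, $\frac12B$ contains points $a_1,\dots,a_m$ at mutual distances at least $6r$. Let $s$ be an $\mathcal A$-measurable uniform element of $\{-1,1\}^m$. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $\mathcal A$. For a unit vector $\theta$, set

$$X=a_J+rs_J\theta.$$

We claim that $Y^*=a_J$ is optimal. It suffices to check that, for every $y$,

$$\mathbb E\min_j|a_j+rs_j\theta-y|^2\ge r^2.$$

This is clear if $y$ is at distance at least $2r$ from every $a_j$. If $|y-a_j|<2r$, the minimum is attained at $j$, and its expectation is $|y-a_j|^2+r^2$.

Now fix $\psi_i$ and $f_i$ as in Theorem 4. The vector $v=(\sum_i\psi_if_i(a_j))_{j\le m}$ lies in a fixed subspace of dimension at most $k$. By Sauer's lemma, this subspace has at most $(em/k)^k$ sign patterns, counting zero as negative. The maximal inequality for Rademacher sums gives

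$$\mathbb E\,\frac1m\sum_js_j\operatorname{sign}v_j\le\sqrt{\frac{2\log(40e)}{40}}<\frac12.$$

On average, at least a quarter of the signs are therefore wrong. At each wrong sign, $|rs_j-v_j|\ge r$. Theorem 4 yields $V-V_k\ge r^2/16$, which is at least an absolute multiple of $k^{-2/d}$.

To obtain a Markov chain, take independent iid sequences $J_t$, distributed as $J$, and $\zeta_t$, uniform on $B$. Choose a map $s:B\to\{-1,1\}^m$ that makes $s(\zeta_t)$ uniform. For $0<\varepsilon<r$, put

$$x_t=a_{J_t}+r\,s_{J_t}(\zeta_{t-1})\,\theta+\varepsilon\zeta_t.$$

The value $x_t$ determines $(J_t,\zeta_t)$. Thus $(x_t)$ is a Markov chain in $B$ with transition densities, and its past does not depend on $\varepsilon$. By the continuity proved in part (c), its gap is at least $r^2/32$ for small $\varepsilon$. ∎

## A.2 Two estimates for a fixed conditional law

Fix a realization $P$ of $P_t$, with density $p$ and Brenier map $\tau=\nabla u$ to $\mu^*$. For a bounded continuous function $f$, define

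$$b_f(x)=|x-\tau(x)|^2+f(\tau(x))-\ell_f(x)\ge0,$$

$$\Delta_P(f)=\int b_f\,dP=W_2^2(P,\mu^*)+\int f\,d\mu^*-\int\ell_f\,dP.$$

The distance from $\tau(x)$ to the approximate inner minimizers is measured by

$$\rho_{f,\varepsilon}(x)=\sup\big\{|y-\tau(x)|\wedge1:\ |x-y|^2+f(y)<\ell_f(x)+\varepsilon\big\}.$$

In the rest of the appendix, $C$ depends only on $d$, and on $M$ in the regular case.

**Lemma 7.** There is a function $\omega_P:(0,\infty)\to[0,1]$, with $\omega_P(r)\to0$ as $r\to0$, such that for all $f$ and all $r,\varepsilon>0$,

$$\int\rho_{f,\varepsilon}\,dP\le\omega_P(r)+\frac{C(\Delta_P(f)+\varepsilon)}{r}.$$

In the regular case, $\omega_P(r)\le Cr$.

*Proof.* Let $y$ be an $\varepsilon$-minimizer at $x$. Compare $y$ with $\tau(x')$ in the inner problems at $x$ and at $x'$. Adding the two inequalities gives

$$2(x'-x)\cdot(y-\tau(x'))\le b_f(x')+\varepsilon.$$

Apply this at $x_i^\pm=x\pm re_i$, where $e_i$ is the $i$th coordinate vector. The coordinate $\tau^{(i)}$ is nondecreasing in direction $e_i$, so

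$$|y-\tau(x)|\le\sum_i\big(\tau^{(i)}(x_i^+)-\tau^{(i)}(x_i^-)\big)+\sum_i\frac{b_f(x_i^+)+b_f(x_i^-)+\varepsilon}{2r}.\tag{13}$$

Put $\kappa=2M^2$ in the regular case and $\kappa=2$ otherwise. Let $A_r$ be the set where $p(x_i^\pm)\ge p(x)/\kappa$ for every $i$ and both signs. Then (13) holds $P$-almost everywhere on $A_r$, and $\int_{A_r}b_f(x_i^\pm)\,dP\le\kappa\Delta_P(f)$. The stated inequality follows with

$$\omega_P(r)=P(A_r^c)+\int_{A_r}1\wedge\sum_i\big(\tau^{(i)}(x_i^+)-\tau^{(i)}(x_i^-)\big)\,dP.$$

This tends to zero because translation is continuous in $L^1$ and locally in measure.

Under (R1), $\mu^*$ is supported in $MB$, so $|\tau|\le M$. Each coordinate line meets the support of $P$ in an interval, on which the corresponding coordinate of $\tau$ is bounded and monotone. Integration along these lines bounds both terms by $Cr$.

Under (R2), we use Caffarelli's theorem [4]: if $U''\le A$ and $\tilde U''\ge a>0$, the monotone map from $e^{-U}$ to $e^{-\tilde U}$ is $\sqrt{A/a}$-Lipschitz. The monotone map from $N(0,1)$ to $P_t$ thus has slope between $M^{-1/2}$ and $M^{1/2}$. So does its mean, which is the map from $N(0,1)$ to $\mu^*$. Hence $\tau$ is $M$-Lipschitz. Finally, $p$ is unimodal and bounded by $\sqrt M$, so

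$$P(A_r^c)\le2\sum_\pm\int|p(x\pm r)-p(x)|\,dx\le Cr.\qquad∎$$

**Lemma 8.** In the regular case, if $|f|,|f'|\le K$ and $K\ge1$, then

$$\operatorname{Var}_P(\ell_f-\ell_{f'})\le CK\big(\Delta_P(f)+\Delta_P(f')\big).$$

*Proof.* There are a probability density $q$ and a constant $\lambda=\lambda(M)>0$ such that $C^{-1}p\le q\le Cp$ and $qe^{2\lambda u}$ is log-concave. Under (R1), choose $u$ to be $M$-Lipschitz, take $\lambda=1$, and take $q$ proportional to $e^{-2u}$ on the support of $P$. Under (R2), take $q=p$ and $\lambda=1/(2M^2)$.

Let $u^*$ be the convex conjugate of $u$, and put $f_0(y)=2u^*(y)-|y|^2$. For $0\le s\le1$, define

$$l_s(x)=\inf_{y:\,u^*(y)<\infty}\big\{|x-y|^2+(1-s)f_0(y)+sf(y)\big\}.$$

Then $l_0=|x|^2-2u$, with the infimum attained at $\tau(x)$, and $l_1\ge\ell_f$. Put $g=(f-f_0)\circ\tau$. We have

$$l_s-l_0\le sg,\qquad\ell_f-l_0=g-b_f.$$

The function $l_s(x)-|x|^2$ is jointly concave in $(s,x)$, as an infimum of affine functions. Prékopa's theorem says that marginals of log-concave functions are log-concave. It follows that

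$$F(s)=\log\int e^{\lambda(l_s-l_0)}q$$

is concave, with $F(0)=0$. Therefore

$$F(1)\le\frac{F(s)}s\le\frac1s\log\int e^{\lambda sg}q\ \longrightarrow\ \lambda\int gq\qquad(s\downarrow0).$$

The limit is justified because $g$ is bounded under (R1), while under (R2) it has quadratic growth and $q$ has Gaussian tails.

Thus $\eta_f=\lambda(\ell_f-l_0-\int gq)$ satisfies $\int e^{\eta_f}q\le1$ and $\int\eta_fq=-\lambda\int b_fq$. Since $e^a-1-a\ge\frac13\min(a^2,|a|)$,

$$\int\min(\eta_f^2,|\eta_f|)\,q\le C\Delta_P(f).$$

The difference $\eta_f-\eta_{f'}$ equals $\lambda(\ell_f-\ell_{f'})$ up to a constant, and is bounded by $4\lambda K$. Its square is consequently at most

$$CK\big[\min(\eta_f^2,|\eta_f|)+\min(\eta_{f'}^2,|\eta_{f'}|)\big].$$

Integrate and use $p\le Cq$. ∎

## A.3 Proof of Theorem 6

Write $\mathbb E_{t-1}$ for expectation given $x_{<t}$, and set

$$\bar\Delta(w)=\frac1T\sum_t\Delta_{P_t}(w_t),\qquad\delta=\mathbb E\,\bar\Delta(\widehat w).$$

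The functional $\bar\Delta$ is 2-Lipschitz in the supremum norm, and $\delta\le V+2K$. We will use twice the fact that $\mathbb E\max_{j\le n}Z_j\le\log n$ whenever $\mathbb Ee^{Z_j}\le1$ for all $j$.

*Step 1: the forecasts.* Freeze the observed path. Draw $t$ uniformly from $\{1,\dots,T\}$, draw $X$ from $P_t$, and put $Y=\tau_t(X)$. Then $Y$ has law $\mu^*$ and is independent of $t$. Empirical centering means that $\widehat w$ is a potential for $\mathcal A=\sigma(t)$. For this potential, $\mathbb E|X-Y|^2-L(\widehat w)=\bar\Delta(\widehat w)$.

Couple $Y$ with $Y'\sim\widehat\mu$ optimally for $\widetilde W$. Truncating (7) gives

$$\frac1T\sum_t\widetilde W(\widehat P_t,P_t)\le\sqrt{2\pi d}\,\Big(\sqrt{\bar\Delta(\widehat w)}+\frac1T\sum_t|\widehat y_t-y_t^*|\wedge1+\widetilde W(\mu_T^*,\mu^*)\Big).\tag{14}$$

*Step 2: the innovations.* For a fixed $w$ in the net, put $\rho_t=\rho_{w_t,3/T}(x_t)\in[0,1]$. Since $\mathbb E_{t-1}e^{\rho_t}\le\exp(2\mathbb E_{t-1}\rho_t)$,

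$$\mathbb E\exp\sum_t(\rho_t-2\mathbb E_{t-1}\rho_t)\le1.$$

For the net point nearest to $\widehat w$, we have $|\widehat y_t-y_t^*|\wedge1\le\rho_t$. Lemma 7 therefore gives, for every $r>0$,

$$\mathbb E\,\frac1T\sum_t|\widehat y_t-y_t^*|\wedge1\le2\,\mathbb E\,\omega_{P_0}(r)+\frac{C(\delta+1/T)}r+\frac{\log N}T.\tag{15}$$

*Step 3: the gap.* Define

$$\xi_t(w)=\ell_{w_t}(x_t)-\int w_t\,d\mu^*,\qquad\Xi(w)=\frac1T\sum_t\xi_t(w).$$

On empirically centered potentials, $\Xi$ equals the objective (9). For fixed $w$,

$$\mathbb E_{t-1}\xi_t(w)=W_2^2(P_t,\mu^*)-\Delta_{P_t}(w_t).$$

For two net points $w,w'$, the quantity $\Xi(w)-\Xi(w')+\bar\Delta(w)-\bar\Delta(w')$ is thus an average of martingale differences bounded by $4K$. Their average conditional variance is

$$v(w,w')=\frac1T\sum_t\operatorname{Var}_{P_t}(\ell_{w_t}-\ell_{w_t'}).$$

Using $e^a\le1+a+a^2$ for $|a|\le1$, we get for $0<\lambda\le1/(4K)$

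$$\mathbb E\exp\Big(\lambda T\big[\Xi(w)-\Xi(w')+\bar\Delta(w)-\bar\Delta(w')-\lambda v(w,w')\big]\Big)\le1.$$

Fix a comparison potential $w^\circ$, and put $\tilde w=w^\circ-\bar w^\circ$. This potential competes in (9). Let $w,w'$ now be the random net points nearest to $\widehat w,\tilde w$. Near optimality gives $\Xi(w)-\Xi(w')\ge-5/T$. Taking the maximum over pairs of net points yields

$$\mathbb E\bar\Delta(w)\le\mathbb E\bar\Delta(w')+\lambda\,\mathbb Ev(w,w')+\frac{2\log N}{\lambda T}+\frac5T.\tag{16}$$

By stationarity, $\mathbb E\bar\Delta(w^\circ)=V-L(w^\circ)$.

*Step 4: proof of (a).* Always $v\le4K^2$. For large $T$, take $\lambda=(4K)^{-1}\sqrt{\log N/T}$ in (16). Then

$$\delta\le V-L(w^\circ)+2\,\mathbb E\|\bar w^\circ\|_\infty+CK\sqrt{\frac{\log N}T}.$$

For fixed $w^\circ$, the middle term tends to zero by the ergodic theorem for the bounded vector $\psi(h_t)$. Hence $\delta\to0$. In (15), let $T\to\infty$ and then $r\to0$, using bounded convergence. Since the $y_t^*$ are iid, $\mathbb E\widetilde W(\mu_T^*,\mu^*)\to0$. Now (14) gives $\mathcal E_T\to0$.

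We next construct architectures that work for every process. At level $j$, the state stores the last $j$ observations, projected onto $jB$. This is a contractive recurrence if older observations are scaled geometrically. The test functions are the monomials of degree at most $n$ in the projection onto $RB$, for integers $n,R\le j$. The readouts are tanh networks of the stored observations, with one hidden layer and with width and weights bounded by $j$. Each level also includes the preceding ones.

These readouts are dense in $L^1$ of the past, for every process. Also, $|L(w)-L(w')|\le\mathbb E\|w-w'\|_\infty$. Theorem 5(c) then shows that the values approach $V$. At level $j$ the potentials are Lipschitz in finitely many bounded parameters, so $K^2\log N\le C_j\log T$ for $T\ge2$, with $C_j$ independent of the process. Let $j$ grow slowly enough with $T$.

*Step 5: proof of (b).* Lemma 8 gives $v(w,w')\le A(\bar\Delta(w)+\bar\Delta(w'))$ with $A=CK\ge2K$. Taking $\lambda=1/(2A)$ in (16) gives

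$$\delta\le3\,\mathbb E\bar\Delta(\tilde w)+\frac{CK\log N}T.\tag{17}$$

It remains to bound the effect of empirical centering. Let $f,g$ be bounded and continuous. If $y$ minimizes the inner problem for $f+g$ at $x$, then $\ell_{f+g}(x)\ge\ell_f(x)+g(y)$. Hence

$$b_{f+g}(x)\le b_f(x)+\|g\|_*\,\big(|y-\tau(x)|\wedge1\big).$$

Integrate and apply Lemma 7 with $\varepsilon\downarrow0$:

$$\Delta_P(f+g)\le\Delta_P(f)+C\|g\|_*\Big(r+\frac{\Delta_P(f+g)}r\Big).$$

The choice $r=2C\|g\|_*$ yields $\Delta_P(f+g)\le2\Delta_P(f)+C'\|g\|_*^2$. This bound is also immediate when $\|g\|_*$ is zero or infinite. Apply it with $f=w_t^\circ$ and $g=-\bar w^\circ$. By (17),

$$\delta\le C\Big(V-L(w^\circ)+\mathbb E\|\bar w^\circ\|_*^2+\frac{K\log N}T\Big).$$

Since $\mathcal E_T\le2$, we may assume $\log N\le T$. Take $r=\sqrt{\delta+1/T}$ in (15) and substitute into (14). This proves (10). ∎
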